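# A short convergence proof for the recursive trust-region method in infinity norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short and self-contained proof is given of the main convergence theorem for RMTR$_\infty$, the multilevel method of Gratton, Mouffe, Toint and Weber-Mendonça for bound-constrained nonconvex optimization. The theorem states that the criticality measure tends to zero along the whole sequence of fine-level iterates. As in the original analysis, the objective is bounded below, and gradients, Hessians and Hessian approximations are uniformly bounded at all levels. The proof shows that every accepted step, recursive or not, gives a Cauchy decrease. It then shows that the objective minus a fixed multiple of the squared criticality measure never increases. No estimate of the length of a recursive step is needed.

**Keywords:** multilevel optimization, trust-region methods, bound constraints, global convergence.

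## 1 Introduction

Many large optimization problems come with cheaper descriptions in fewer variables. Gratton, Sartenaer and Toint (2008) showed how a trust-region method (see Conn, Gould and Toint, 2000) can exploit them by computing some of its steps through a call to itself on a coarser description. Gratton, Mouffe, Toint and Weber-Mendonça (2007) adapted this idea to bound constraints in their Algorithm RMTR$_\infty$. Their main result, Theorem 4.17, is that the criticality measure $\chi$ converges to zero at the finest level. We call their paper "the report". Our statements and comparisons refer to it rather than to its journal version of 2008.

That theorem is the last of seventeen numbered results. The report first counts successful Taylor iterations over the whole recursion tree, which gives $\liminf\chi=0$. It then uses five further lemmas (4.12–4.16) to bound the length of a recursive step by the decrease it produces, so that the classical passage from the limit inferior to the limit can be made.

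Other analyses concern different algorithms. Gross and Krause (2009) study a recursive trust-region method under weaker assumptions on the objective, and Calandra, Gratton, Riccietti and Vasseur (2021) replace the trust region by regularization. Baraldi, Hintermüller and Wang (2025) treat a proximal method with Euclidean trust regions and row-orthonormal restrictions. For a single level, Curtis, Lubberts and Robinson (2018) obtain the limit directly by tying the radius to the gradient norm. We know of no shortened proof for RMTR$_\infty$ itself.

Our purpose is to give one, with the algorithm and assumptions of the report. It rests on a dichotomy. If the radius is small compared with $\chi$, the algorithm cannot recur, so the step is short and $\chi$ cannot fall by much. If the radius is not small, an accepted step reduces $f$ by a multiple of $\chi^2$, and its length is irrelevant. In both cases $f-c\chi^2$ does not increase, for a fixed $c>0$. This one-step inequality replaces the five lemmas, and the count over the recursion tree is not needed either.

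Several ingredients are known, although all are proved below.

- Lemmas 3.1–3.3 are condensed forms of Lemmas 4.1, 4.3–4.6 and 4.8 of the report. In particular, the report observed that small radii exclude recursion. We measure "small" against the current value of $\chi$ instead of the final tolerance.
- Bounding the radius by the smallest criticality value seen so far is a standard single-level device (Cartis, Gould and Toint, 2022; Rieussec and Bastin, 2026).
- Estimating a coarse correction through its first step is also done, for other methods, by Gratton, Kopaničáková and Toint (2023) and by Baraldi et al. (2025, Proposition 4.2).
- A single-level bound of the type (3.7) below appears in the argument of Shultz, Schnabel and Byrd (1985), as presented by Nocedal and Wright (2006, Theorem 4.6). There it is obtained by following the iterates until they leave a ball. Our inequality (3.8) is a one-step substitute for that argument.

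Section 2 recalls the problem and the algorithm, Section 3 contains the proof, and Section 4 concludes.

## 2 The problem and algorithm

The problem is

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

where infinite bounds are allowed, and $f$ is twice continuously differentiable and bounded below on $\mathcal F$. We are given twice continuously differentiable functions $f_i$ on $\mathbb R^{n_i}$ for the levels $i=0,\dots,r$, with $n_0\le\dots\le n_r=n$ and $f_r=f$. Levels $i$ and $i-1$ are linked by a linear restriction $R_i$ and a linear prolongation $P_i$, with $R_i^T=\sigma_iP_i$, $\sigma_i>0$ and $\|R_i\|_\infty=1$. A *box* is a product of closed intervals.

A call of the algorithm at level $i$ receives a function $h_i$, two boxes $\mathcal F_i=\{x\mid l_i\le x\le u_i\}$ and $\mathcal A_i$, a starting point $x_{i,0}$ in $\mathcal L_i=\mathcal F_i\cap\mathcal A_i$, and a tolerance $\epsilon_i$. At the top level, $h_r=f$, $\mathcal F_r=\mathcal F$ and $\mathcal A_r=\mathbb R^n$. The iterations $(i,0),(i,1),\dots$ of one call form a *minimization sequence*. Iteration $(i,k)$ uses the gradient $g_{i,k}=\nabla h_i(x_{i,k})$, the trust region $\mathcal B_{i,k}=\{x\mid\|x-x_{i,k}\|_\infty\le\Delta_{i,k}\}$ and the criticality measure

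$$\chi_{i,k}=\max\{-\langle g_{i,k},d\rangle\mid x_{i,k}+d\in\mathcal L_i,\ \|d\|_\infty\le1\}.\tag{2.2}$$

This measure vanishes exactly at the first-order critical points of $h_i$ on $\mathcal L_i$.

Two kinds of steps are possible. A *Taylor step* $s_{i,k}$ uses a symmetric matrix $H_{i,k}$. It satisfies $x_{i,k}+s_{i,k}\in\mathcal L_i\cap\mathcal B_{i,k}$ and the Cauchy condition

$$\delta_{i,k}\stackrel{\rm def}{=}-\langle g_{i,k},s_{i,k}\rangle-\tfrac12\langle s_{i,k},H_{i,k}s_{i,k}\rangle\ \ge\ \kappa_{\rm red}\,\chi_{i,k}\min\Big[1,\frac{\chi_{i,k}}{\beta_{i,k}},\Delta_{i,k}\Big],\tag{2.3}$$

where $\beta_{i,k}=1+\|H_{i,k}\|_2$ and $\kappa_{\rm red}\in(0,\frac12)$ is fixed.

A *recursive step* comes from a call at level $i-1$, with $x_{i-1,0}=R_ix_{i,k}$, $\epsilon_{i-1}=\kappa_\chi\chi_{i,k}$ for a fixed $\kappa_\chi\in(0,1)$, and

$$h_{i-1}(x)=f_{i-1}(x)+\langle R_ig_{i,k}-\nabla f_{i-1}(x_{i-1,0}),\,x-x_{i-1,0}\rangle .$$

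The box $\mathcal A_{i-1}$ is the smallest one containing $R_i(\mathcal A_i\cap\mathcal B_{i,k})$. The box $\mathcal F_{i-1}$, which goes back to Gelman and Mandel (1990), consists of the points $x_{i-1,0}+d$ such that

$$[l_i]_t\ \le\ [x_{i,k}]_t+\|P_i\|_\infty\,{\rm sign}([P_i]_{tj})\,[d]_j\ \le\ [u_i]_t\qquad\text{for all } t,j.\tag{2.4}$$

Writing out the endpoints of these two boxes gives formulae (2.10)–(2.14) of the report.

The remaining parameters are $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$ and the initial radii $\Delta_i^{\rm s}>0$.

> **Algorithm 2.1: RMTR$_\infty$ at level $i$**
>
> **Step 0: Initialization.** Set $k=0$ and $\Delta_{i,0}=\Delta_i^{\rm s}$.
>
> **Step 1: Model choice.** If $i>0$ and
> $$\chi_{i-1,0}\ge\kappa_\chi\chi_{i,k},\tag{2.5}$$
> either Step 2 or Step 3 may be chosen. Otherwise go to Step 3.
>
> **Step 2: Recursive step.** Call the algorithm at level $i-1$, and let $x_{i-1,*}$ be the point it returns. Set
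> $$s_{i,k}=P_i(x_{i-1,*}-x_{i-1,0}),\qquad \delta_{i,k}=\frac{h_{i-1}(x_{i-1,0})-h_{i-1}(x_{i-1,*})}{\sigma_i},$$
> and go to Step 4.
>
> **Step 3: Taylor step.** Compute a Taylor step $s_{i,k}$, with $\delta_{i,k}$ as in (2.3).
>
> **Step 4: Acceptance.** Set $\rho_{i,k}=[h_i(x_{i,k})-h_i(x_{i,k}+s_{i,k})]/\delta_{i,k}$ if $\delta_{i,k}>0$, and $\rho_{i,k}=0$ otherwise. If $\rho_{i,k}\ge\eta_1$, the iteration is *successful* and $x_{i,k+1}=x_{i,k}+s_{i,k}$. Otherwise $x_{i,k+1}=x_{i,k}$.
>
> **Step 5: Termination.** Return $x_{i,*}=x_{i,k+1}$ if $x_{i,k+1}\notin\mathcal L_i$ or $\chi_{i,k+1}\le\epsilon_i$. If $i<r$, the call may also return here for any other reason.
>
> **Step 6: Radius update.** Choose
> $$\Delta_{i,k+1}\in\begin{cases}[\Delta_{i,k},\infty)&\text{if }\rho_{i,k}\ge\eta_2,\\ [\gamma_2\Delta_{i,k},\Delta_{i,k}]&\text{if }\eta_1\le\rho_{i,k}<\eta_2,\\ [\gamma_1\Delta_{i,k},\gamma_2\Delta_{i,k}]&\text{if }\rho_{i,k}<\eta_1,\end{cases}$$
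> increase $k$ by one and go to Step 1.

Four comments relate this statement to the report.

1. In the report, $\epsilon_r$ is "driven to zero", that is, reduced each time it is attained. Since $\epsilon_r$ occurs only in Step 5 at level $r$, this produces the same iterates as $\epsilon_r=0$, which is our choice. We assume $\chi_{r,0}>0$, since otherwise the starting point is already critical.

2. The optional return in Step 5 covers V- and W-cycles. The proof below is unchanged if the test on $\chi$ is strict at the lower levels, as in (2.23) of the report.

3. By Step 4, $h_i$ decreases strictly at successful iterations and is unchanged at the others. The convention $\rho_{i,k}=0$ therefore applies only when a lower-level call returns without any success, in which case the ratio would be $0/0$.

4. As in the report, we take Step 3 to be executable. This is always so if $\kappa_{\rm red}\le1/(2n)$: multiply a maximizer in (2.2) by $\min[1,\chi_{i,k}/(n\beta_{i,k}),\Delta_{i,k}]$.

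## 3 Convergence theory

We assume that there are constants $\kappa_{\rm H},\kappa_{\rm g}\ge1$ such that, in every call and at every iteration,

$$1+\|\nabla^2h_i(x)\|_2\le\kappa_{\rm H}\ \ (x\in\mathcal F_i),\qquad \beta_{i,k}\le\kappa_{\rm H},\qquad \|g_{i,k}\|_2\le\kappa_{\rm g}.\tag{3.1}$$

These are assumptions (4.30)–(4.32) of the report, except that we need the gradient bound only at the iterates. With $\kappa=n\max[\kappa_{\rm H},\kappa_{\rm g}]$, they give

$$\chi_{i,k}\le\|g_{i,k}\|_1\le\kappa,\qquad\beta_{i,k}\le\kappa,\qquad\|Mv\|_1\le\kappa\|v\|_\infty\tag{3.2}$$

for all $v$, where $M$ is $H_{i,k}$ or $\nabla^2h_i(x)$ with $x\in\mathcal F_i$. The threshold between small and large radii is set by

$$\theta=\frac1\kappa\min\Big[\kappa_{\rm red}(1-\eta_2),\ \frac{\kappa_\chi}4,\ \Delta_0^{\rm s},\dots,\Delta_r^{\rm s}\Big].$$

Since $\theta\chi_{i,k}\le\chi_{i,k}/\kappa\le\min[1,\chi_{i,k}/\beta_{i,k}]$, every Taylor step satisfies

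$$\delta_{i,k}\ge\kappa_{\rm red}\,\chi_{i,k}\min[\theta\chi_{i,k},\Delta_{i,k}].\tag{3.3}$$

We begin with two elementary facts about boxes.

**Lemma 3.1** *Let $i>0$ and $x_{i,k}\in\mathcal L_i$. Then*

$$x_{i-1,0}\in\mathcal L_{i-1}\subseteq\{x\mid\|x-x_{i-1,0}\|_\infty\le\Delta_{i,k}\},\tag{3.4}$$

*and $x_{i,k}+P_id\in\mathcal F_i$ whenever $x_{i-1,0}+d\in\mathcal F_{i-1}$.*

**Proof.** The vector $d=0$ satisfies (2.4), and $x_{i,k}\in\mathcal A_i\cap\mathcal B_{i,k}$. Hence $x_{i-1,0}\in\mathcal L_{i-1}$. The right-hand side of (3.4) is a box, and it contains $R_i\mathcal B_{i,k}$ because $\|R_i\|_\infty=1$. It therefore contains $\mathcal A_{i-1}$.

For the last claim, fix $t$. The weights $|[P_i]_{tj}|/\|P_i\|_\infty$ sum over $j$ to at most one. Thus $[x_{i,k}+P_id]_t$ is a convex combination of $[x_{i,k}]_t$ and the middle terms of (2.4), all of which lie between $[l_i]_t$ and $[u_i]_t$. □

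By (3.4), (2.5) and Step 5, every iteration starts with $x_{i,k}\in\mathcal L_i$ and $\chi_{i,k}>0$. In particular, all lower-level tolerances are positive. The last claim of the lemma shows, by induction from level 0 upwards, that all points generated at level $i$, including the returned ones, lie in $\mathcal F_i$. As $\mathcal L_r=\mathcal F$, the top-level call can only stop at a critical point of (2.1).

For $x\in\mathcal F$, let $\chi(x)$ denote the top-level measure (2.2) evaluated at $x$.

**Lemma 3.2** *For all $x,y\in\mathcal F$,*

$$\chi(x)-\chi(y)\le(\|\nabla f(x)\|_1+\kappa)\,\|x-y\|_\infty .$$

**Proof.** Let $d$ attain the maximum defining $\chi(x)$, and let $y+d'$ be the projection of $y+d$ onto $\mathcal F$. The projection acts on each coordinate separately. Hence $y\in\mathcal F$ gives $\|d'\|_\infty\le\|d\|_\infty\le1$, and $x+d\in\mathcal F$ gives $\|d'-d\|_\infty\le\|x-y\|_\infty$. So $d'$ is admissible in the definition of $\chi(y)$, and

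$$\chi(x)-\chi(y)\le\langle\nabla f(x),d'-d\rangle+\langle\nabla f(y)-\nabla f(x),d'\rangle .$$

The result follows, since $\|\nabla f(y)-\nabla f(x)\|_1\le\kappa\|x-y\|_\infty$ by (3.2). □

We now examine small radii.

**Lemma 3.3** *If $\Delta_{i,k}\le\theta\chi_{i,k}$, then $(i,k)$ is a Taylor iteration and $\rho_{i,k}\ge\eta_2$. Moreover, at every iteration,*

$$\Delta_{i,k}\ge\gamma_1\theta\min_{0\le j\le k}\chi_{i,j}.\tag{3.5}$$

**Proof.** Let $\Delta_{i,k}\le\theta\chi_{i,k}$. If the iteration were recursive, (3.4) and (3.2) would give

$$\chi_{i-1,0}\le\|g_{i-1,0}\|_1\Delta_{i,k}\le\kappa\theta\chi_{i,k}<\kappa_\chi\chi_{i,k},$$

contradicting (2.5). So it is a Taylor iteration. By Taylor's theorem, (3.2) and (3.3),

$$|h_i(x_{i,k})-h_i(x_{i,k}+s_{i,k})-\delta_{i,k}|\le\kappa\Delta_{i,k}^2\le\kappa\theta\chi_{i,k}\Delta_{i,k}\le(1-\eta_2)\delta_{i,k},$$

whence $\rho_{i,k}\ge\eta_2$.

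Inequality (3.5) holds for $k=0$ because $\theta\chi_{i,0}\le\theta\kappa\le\Delta_i^{\rm s}$. It passes from $k$ to $k+1$ by Step 6. Indeed, either $\Delta_{i,k}\le\theta\chi_{i,k}$ and the radius does not decrease, or $\Delta_{i,k+1}\ge\gamma_1\Delta_{i,k}>\gamma_1\theta\chi_{i,k}$. □

The next result carries the Cauchy condition from each level to the one above. Define

$$c_i=\eta_1\kappa_{\rm red}\,\mu^i,\qquad\mu=\frac{\eta_1\gamma_1\kappa_\chi^2}{\max[1,\sigma_1,\dots,\sigma_r]}<1 .$$

**Theorem 3.4** *Under (3.1), the following hold at each level $i$.*

*(a) Every iteration is completed, and every successful iteration satisfies*

$$h_i(x_{i,k})-h_i(x_{i,k+1})\ge c_i\,\chi_{i,k}\min[\theta\chi_{i,k},\Delta_{i,k}].\tag{3.6}$$

*(b) If $i<r$, every minimization sequence is finite. If $i=r$ and the sequence is infinite, then $\liminf_{k\to\infty}\chi_{r,k}=0$.*

**Proof.** We use induction on $i$.

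(a) For Taylor iterations, and hence for all iterations at level 0, (3.6) follows from (3.3) and $\rho_{i,k}\ge\eta_1$.

Let $(i,k)$ be recursive. Its call returns, by (a) and (b) at level $i-1$. If $(i,k)$ is successful, then $\delta_{i,k}>0$, so the call has a first successful iteration $(i-1,\ell)$. The iterate has not moved before this iteration, so $\chi_{i-1,j}=\chi_{i-1,0}$ for all $j\le\ell$. Thus (3.5) gives $\Delta_{i-1,\ell}\ge\gamma_1\theta\chi_{i-1,0}$. We apply (3.6) to $(i-1,\ell)$ and recall that later iterations do not increase $h_{i-1}$. With (2.5), this yields

$$h_i(x_{i,k})-h_i(x_{i,k+1})\ \ge\ \eta_1\delta_{i,k}\ \ge\ \frac{\eta_1}{\sigma_i}\,c_{i-1}\gamma_1\theta\,\chi_{i-1,0}^2\ \ge\ c_i\theta\chi_{i,k}^2,$$

which implies (3.6).

(b) Consider an infinite minimization sequence and suppose that $\epsilon=\inf_k\chi_{i,k}>0$. By (3.5), $\Delta_{i,k}\ge\gamma_1\theta\epsilon$ for all $k$. By (3.6), each successful iteration then reduces $h_i$ by at least $c_i\gamma_1\theta\epsilon^2$. The iterates lie in $\mathcal L_i$, where $h_i$ is bounded below: by assumption if $i=r$, and because (3.4) makes $\mathcal L_i$ compact if $i<r$. So only finitely many iterations are successful. Step 6 then forces $\Delta_{i,k}\to0$, a contradiction.

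Hence $\inf_k\chi_{i,k}=0$. Since every $\chi_{i,k}$ is positive, $\liminf_k\chi_{i,k}=0$. For $i<r$ this is excluded by Step 5, because $\epsilon_i>0$. □

We can now prove Theorem 4.17 of the report, together with an explicit bound.

**Theorem 3.5** *Let $f$ be bounded below on $\mathcal F$, let (3.1) hold, and run Algorithm 2.1 from $x_{r,0}\in\mathcal F$ with $\epsilon_r=0$. Then either it stops at a first-order critical point of (2.1), or it generates an infinite sequence of feasible iterates such that*

$$c_r\theta\,\chi_{r,k}^2\le f(x_{r,k})-f_\infty\quad\text{for all }k,\qquad\text{where } f_\infty=\lim_{m\to\infty}f(x_{r,m}).\tag{3.7}$$

*In the latter case*

$$\lim_{k\to\infty}\chi_{r,k}=0,$$

*and every limit point of the iterates is first-order critical.*

**Proof.** By Theorem 3.4(a) and the remarks after Lemma 3.1, we need only consider an infinite top-level sequence. We drop the index $r$ from $x_{r,k}$, $\chi_{r,k}$ and $\Delta_{r,k}$, and claim that

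$$f(x_k)-f(x_{k+1})\ \ge\ c_r\theta\,(\chi_k^2-\chi_{k+1}^2)\qquad\text{for all }k.\tag{3.8}$$

If iteration $k$ is unsuccessful, both sides vanish. If it is successful and $\Delta_k\ge\theta\chi_k$, then (3.6) shows that the left-hand side is at least $c_r\theta\chi_k^2$.

If $\Delta_k<\theta\chi_k$, it is a successful Taylor iteration by Lemma 3.3, so that $\|x_{k+1}-x_k\|_\infty\le\Delta_k$. Lemma 3.2 and (3.2) then give

$$\chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})\le4\kappa\chi_k\Delta_k\le\chi_k\Delta_k/\theta,$$

while the left-hand side of (3.8) is at least $c_r\chi_k\Delta_k$ by (3.6). This proves the claim.

The sequence $f(x_k)$ is nonincreasing and bounded below, so $f_\infty$ is finite. Summing (3.8) from $k$ to $m-1$ gives

$$c_r\theta\chi_k^2\le f(x_k)-f_\infty+c_r\theta\chi_m^2\qquad\text{for all }m>k.$$

By Theorem 3.4(b), taking the limit inferior in $m$ yields (3.7). The right-hand side of (3.7) tends to zero, and hence so does $\chi_k$. Finally, if $x$ is a limit point of the iterates, Lemma 3.2 with $y=x_k$ along a convergent subsequence gives $\chi(x)=0$. □

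Two comments follow from the proof.

1. By (3.5) and (3.6), at most $[f(x_{r,0})-\inf_{\mathcal F}f]/(c_r\gamma_1\theta\epsilon^2)$ successful top-level iterations occur before the first iterate with $\chi_{r,k}\le\epsilon$. This bound concerns the top level only. Corollary 4.10 of the report, which counts Taylor iterations at all levels, is a separate statement that we neither use nor reprove.

2. The formula for $h_{i-1}$ was never used. Theorem 3.5 thus holds for any twice continuously differentiable coarse models satisfying (3.1), whether or not their gradients are coherent with the level above.

## 4 Conclusion and perspectives

Under the boundedness assumptions of the original analysis, the convergence of RMTR$_\infty$ follows from one induction on the levels and one telescoping sum. The recursion enters the estimates in two ways only: it cannot occur when the radius is small compared with $\chi$, and its first successful iteration already provides a decrease of order $\chi^2$.

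Our constants depend on the dimension and deteriorate geometrically with the number of levels, so the analysis does not explain the practical speed of the method. It would also be interesting to know whether the bound on the gradients, used in particular to exclude recursion at small radii, can be removed.

## References

R. Baraldi, M. Hintermüller, and Q. Wang. A multilevel proximal trust-region method for nonsmooth optimization with applications. arXiv:2512.00538, 2025.

H. Calandra, S. Gratton, E. Riccietti, and X. Vasseur. On high-order multilevel optimization strategies. *SIAM Journal on Optimization*, **31**(1), 307–330, 2021.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, Philadelphia, 2022.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

F. E. Curtis, Z. Lubberts, and D. P. Robinson. Concise complexity analyses for trust-region methods. arXiv:1802.07843, 2018.

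E. Gelman and J. Mandel. On multilevel iterative methods for optimization problems. *Mathematical Programming*, **48**(1), 1–17, 1990.

S. Gratton, A. Kopaničáková, and Ph. L. Toint. Multilevel objective-function-free optimization with an application to neural networks training. arXiv:2302.07049, 2023.

S. Gratton, M. Mouffe, Ph. L. Toint, and M. Weber-Mendonça. A recursive trust-region method in infinity norm for bound-constrained nonlinear optimization. Report 07/01, Department of Mathematics, University of Namur, 2007. Journal version: *IMA Journal of Numerical Analysis*, **28**(4), 827–861, 2008.

S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, **19**(1), 414–444, 2008.

C. Gross and R. Krause. On the convergence of recursive trust-region methods for multiscale nonlinear optimization and applications to nonlinear mechanics. *SIAM Journal on Numerical Analysis*, **47**(4), 3044–3069, 2009.

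J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, New York, 2nd edn, 2006.

J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

G. A. Shultz, R. B. Schnabel, and R. H. Byrd. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. *SIAM Journal on Numerical Analysis*, **22**(1), 47–67, 1985.
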